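# Incentivizing Exploration in Plain Sight: A Square-Root Law for Gaussian Bandits with Noisy Public Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized exploration, a platform persuades myopic agents to explore by hiding what earlier agents did and received. When this history is public, regret is linear. We show that almost none of the secrecy is needed. In our model, every round produces a public review stating the arm and the reward. With probability $\varepsilon\le 1/2$ the review is replaced by a fake, consisting of a uniformly random arm and a Cauchy rating. Only the platform knows which reviews are fake.

We consider $K$ arms with Gaussian rewards and independent Gaussian priors, with prior means in $[0,1]$ and standard deviations in $[\sigma,1]$. For a known horizon $T$, we give an exactly incentive-compatible algorithm with Bayesian regret $\sqrt T\cdot\mathrm{poly}(K,1/\sigma,1/\varepsilon,\log T)$. It uses no payments and no warm start. The exponent $1/2$ is optimal for a bound of this form: for $\varepsilon\ge1/T$, some two-armed instance with $\sigma=\Omega(1/\log T)$ forces regret $\Omega(\sqrt{T/\varepsilon})$. Deniability is essential: if agents can recognize the fakes, regret is linear for every $\varepsilon<1$.

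## 1 Introduction

A recommendation platform learns which products are good only when users try them, and each user would rather leave the trying to others. The theory of *incentivized exploration* [8, 11, 14] shows how the platform can overcome this without payments. It runs a bandit algorithm and shows each agent only a recommendation. The agent cannot tell exploration from exploitation, so following the recommendation can be in her interest. Such an algorithm is called *Bayesian incentive-compatible* (BIC).

Sellke and Slivkins [17] quantified the cost of this constraint for independent priors. They proved that Thompson Sampling is BIC after a warm start whose size does not depend on the horizon. They also determined, up to polynomial factors, how long it takes to collect the warm start. Their approach has since been extended to linear bandits [15, 16].

These guarantees assume that the history is secret, whereas real platforms display reviews. If every action and reward is displayed, the platform knows nothing that the agents do not. Every BIC algorithm is then greedy, and regret is linear [4; 18, Ch. 11]. This suggests that a platform has to choose between being transparent and learning.

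**Our scope.** We ask how large the platform's informational advantage must be. We let every round be reviewed in public and let an arbitrarily small fraction $\varepsilon$ of the reviews be fake. The platform can tell genuine reviews from fake ones, for instance from its transaction records. It does not write, select or remove reviews. The fakes say nothing about the arms, so they provide no free exploration. Throughout, rewards are Gaussian, priors are independent Gaussians, and fake ratings are Cauchy. Section 2 gives the parameter ranges.

**Our results: rare fakes suffice.** For every $\varepsilon\in(0,1/2]$ there is a BIC algorithm with Bayesian regret

$$\sqrt T\cdot\Big(\frac{K\log T}{\sigma\varepsilon}\Big)^{O(1)},$$

where $\sigma$ is the smallest prior standard deviation (Theorem 3.1). Optimal regret therefore drops from linear at $\varepsilon=0$ to $\widetilde O(\sqrt T)$ at every positive $\varepsilon$. The algorithm starts with no data. It is BIC conditional on the reviews, including atypical ones, and not just on average over them.

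The same bound holds for any memoryless public record whose likelihood ratios are at most $1/\varepsilon$ (Corollary 5.1). So the record may be almost perfectly accurate, provided that no entry is conclusive.

**Our results: lower bounds.** Without incentives, these instances have regret polylogarithmic in $T$. With incentives and public reviews, we prove two lower bounds for two arms (Theorem 4.1):

- For each $\varepsilon\ge1/T$, some instance with $\sigma=\Omega(1/\log T)$ has regret $\Omega(\sqrt{T/\varepsilon})$.
- *Every* fixed instance has regret at least $T^{-o(1)}\sqrt{T/\varepsilon}$ when $1/T\le\varepsilon\le T^{-a}$, for any fixed $a>0$.

Thus the factor $\sqrt T$ is a price of incentives, and its exponent cannot be lowered in a bound of the above form.

The amount of hidden data is not what matters. If 99% of rounds go visibly unreviewed and the rest are reviewed truthfully, regret is linear (Proposition 4.4). If 99.9% of the reviews are genuine and the rest are unrecognizable fakes, regret is $\widetilde O(\sqrt T)$.

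**Our techniques.** We first give the intuition. Suppose an arm trails the publicly best arm by $z$ standard deviations, and let $\gamma=e^{-z^2/2}$. The platform can justify exploring this arm only by also recommending it when it secretly knows the arm is better. Each recommendation of the second kind pays for about $\gamma$ of the first kind.

Both kinds leave traces among the reviews. In $T$ rounds, only about $\sqrt{\varepsilon T}$ of them can be made before the public notices. Hence the arm can be explored if $\gamma\gg1/\sqrt{\varepsilon T}$. If $\gamma$ is smaller, ignoring the arm costs about $\gamma T\le\sqrt{T/\varepsilon}$.

Two obstacles stand between this intuition and an algorithm. First, the platform initially has the required secret knowledge only with minute probability. We amplify this probability with the exponential exploration of [17], which builds on the hidden exploration of [14], slowed down so that the whole amplification goes undetected. Second, public beliefs keep changing, and so does the publicly best arm. We let the covert rates follow the current beliefs, using a clock that advances by $\gamma^2$ per round. One application of Cauchy–Schwarz then bounds regret however the beliefs move. Our lower bounds sum the BIC constraints over time, as in [17], but stop the sum once exploration becomes publicly visible.

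**Further discussion.** Bahar, Smorodinsky and Tennenholtz [2, 3] let agents observe some of their predecessors, and Chakarov, Cohen and Srebro [6] allow external information. Those papers have deterministic rewards, so each arm needs to be tried only once. Immorlica et al. [10] show agents genuine stochastic rewards, but the platform chooses which ones and withholds the rest. We know of no earlier sublinear regret bound in which every agent sees a nearly exact record of all actions and rewards.

The limit of $\sqrt T$ undetected actions is the square-root law of covert communication [5, 19]. It has been applied to best-arm identification without incentives [7]. Related effects appear in repeated games with incomplete information [1] and in insider trading [12]. Our Lemma 2.1 is a relative-entropy argument of the kind used for reputations in [9].

We keep the usual assumptions of a common prior, rational agents and commitment. We do not optimize the polynomial factors and make no claim about running time.

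**Open questions.** Our upper and lower bounds have different powers of $1/\varepsilon$. We also do not determine the regret exponent when both the prior and $\varepsilon$ are fixed. Finally, the algorithm uses the unboundedness of Gaussian rewards, so it does not cover the Bernoulli model of [17].

**Map of the paper.** Section 2 defines the model. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 treats other public records.

## 2 Preliminaries

**Problem formulation.** There are $T\ge3$ rounds and $K\ge2$ arms. The mean rewards $\mu_i\sim N(\nu_i,\sigma_i^2)$ are independent, with $\nu_i\in[0,1]$ and $\sigma_i\in[\sigma,1]$. In round $t$, the platform (the *planner*) recommends an arm $A_t$ to a new agent. She pulls it and receives a reward $r_t\sim N(\mu_{A_t},1)$.

A *review* $Y_t$, consisting of an arm and a *rating*, is then posted. With probability $1-\varepsilon$ it is *genuine*, meaning $Y_t=(A_t,r_t)$. With probability $\varepsilon\in(0,1/2]$, independently of everything else, it is *fake*. A fake is a fresh draw from the law $\Phi$ of a uniformly random arm and an independent standard Cauchy rating.

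The planner observes all rewards and knows which reviews are genuine. An agent knows the prior, the algorithm and her round. She observes the earlier reviews and her own recommendation. The algorithm is *BIC* if, for all rounds $t$ and arms $i,k$, almost surely

$$\mathbb E\big[(\mu_i-\mu_k)\mathbf 1\{A_t=i\}\,\big|\,Y_1,\dots,Y_{t-1}\big]\ge0. \tag{2.1}$$

Bayesian regret is $\mathbb E\sum_{t\le T}(\max_i\mu_i-\mu_{A_t})$. We write $\mathrm{OPT}(T,\varepsilon)$ for its infimum over BIC algorithms.

Without (2.1), regret $\mathrm{poly}(K,1/\sigma,\log T)$ is achievable. Indeed, UCB pulls an arm with gap $\Delta_i$ an expected $O(1+\Delta_i^{-2}\log T)$ times [13, Ch. 7], and $\Pr[0<\Delta_i\le d]\le Kd/\sigma$.

**Announcements.** Our planner makes public announcements in addition to the reviews. The *public history* $\mathcal H_t$ consists of all reviews and announcements before round $t$. We prove (2.1) conditional on $\mathcal H_t$. By the tower property, (2.1) then holds whether or not the announcements are actually made.

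A rating is *confirmed* once the planner has announced that it is genuine. The *nominal posterior* $N(\bar\mu_i,1/m_i)$ of arm $i$ is its prior updated on its confirmed ratings. Its *precision* $m_i$ is at least $1$.

**Conventions.** Let $\Lambda=K\log T/(\sigma\varepsilon)$, so $\Lambda\ge4$. A quantity is *moderate* if it is at most $\Lambda^C$ for an absolute constant $C$. The symbol $\mathsf P$ denotes a moderate quantity that may change from line to line. We write $\phi$ for the standard normal density and set

$$w=10\sqrt{\log T},\qquad \delta=1/w,\qquad t_0=\lceil w^2K/\varepsilon\rceil .$$

Note that $e^{-w^2/2}=T^{-50}$.

**Tools.** We use Doob's maximal inequality and the following Chernoff bound. If $\xi_t\in\{0,1\}$ are adapted with conditional means $\pi_t$, then

$$\Pr\Big[\sum_t\pi_t\ge2n,\ \sum_t\xi_t<n\Big]\le e^{-n/4}. \tag{2.2}$$

This holds because $\prod_t2^{-\xi_t}e^{\pi_t/2}$ is a supermartingale. The next lemma says that a hypothesis which barely affects the observations keeps its probability, however small that probability is.

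**Lemma 2.1.** *Let $(\mathcal G_s)$ be generated by finitely many observations, let $\tau$ be a stopping time, and let $\Pr[C]>0$. Let $P_s$ be the law of observation $s$ given $\mathcal G_{s-1}$, and let $P_s^C$ be its law given $\mathcal G_{s-1}$ and $C$. Then*

$$\Pr\big[\exists s\le\tau:\ \Pr[C\mid\mathcal G_s]<\tfrac12\Pr[C]\big]\le6\,\mathbb E\sum_{s\le\tau}\mathrm{KL}(P_s\,\|\,P_s^C).$$

*Proof.* Assume the right side is finite. The martingale $M_s=\Pr[C\mid\mathcal G_s]/\Pr[C]$ satisfies $M_s/M_{s-1}=dP_s^C/dP_s$. Let $f(x)=x-1-\log x$. Then $f(M_s)$ is a nonnegative submartingale, and $\mathbb Ef(M_\tau)$ equals the expected sum of divergences. Since $f>1/6$ on $(0,1/2)$, Doob's inequality applies. ∎

## 3 Incentivized Exploration via Covert Sampling

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every instance of the model in Section 2,*

$$\mathrm{OPT}(T,\varepsilon)\le\sqrt T\,\Big(\frac{K\log T}{\sigma\varepsilon}\Big)^{C}.$$

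Always recommending the arm with the best prior mean is BIC and has regret at most $KT$. So we may assume $\Lambda\le T^c$ for a small absolute constant $c$. In particular, $T$ is large and every moderate quantity below is at most $T$.

The algorithm has a short initial stage and a main stage. In certain unlikely events it *aborts*. This means that it announces so, and from then on recommends an arm maximizing $\mathbb E[\mu_i\mid\mathcal H_t]$, which is BIC.

### 3.1 Collecting initial samples

Each arm $j$ will have a *bank* of $h_j\ge1$ unread samples and a secret *flag* $F_j\in\{0,1\}$. The planner may read the bank only if $F_j=1$. The arm is *fresh* if $h_j$ is public and, given the public history:

- $\mu_j$ has its nominal posterior;
- the bank consists of i.i.d. $N(\mu_j,1)$ samples;
- $F_j$ is an independent Bernoulli$(\eta)$ variable, for the number $\eta$ fixed in the next lemma.

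**Lemma 3.2.** *There is $\eta\ge e^{-\mathsf P}$ and a BIC procedure that lasts at most $t_0$ rounds and aborts with probability at most $T^{-7}$. If it does not abort, it leaves all arms fresh and conditionally independent given the public history.*

*Proof.* The planner keeps a public set $S$, initially empty, and a secret bit $b$, initially $1$. When $b=1$, it holds a secret sample $X_k$ of each arm $k\in S$. Put $y=7w(\sigma^{-2}+t_0+1)$, and let $\mathrm{LOW}$ be the event that $X_k\le-y$ for all $k\in S$. While $S\ne[K]$, each round proceeds as follows, with $p$ specified below.

1. Abort if $t_0$ rounds have passed or some $|\bar\mu_i|>3w$. Otherwise let $j\notin S$ maximize $\bar\mu_j$.
2. Toss secret coins $c\sim\mathrm{Bernoulli}(T^{-10})$ and $e\sim\mathrm{Bernoulli}(p)$.
3. Let $U$ be the event that $b=1$ and either $e=1$, or $c=1$ and $\mathrm{LOW}$ holds. On $U$, recommend $j$. Otherwise recommend an arm that is best given the public history and the complement of $U$.
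4. Announce $c$ and whether the review is genuine. If it is genuine, also announce $e$. Abort if an announced coin equals $1$.
5. If the review is fake, set $b\leftarrow be$ and add $j$ to $S$. If now $b=1$, store the reward as $X_j$.

In a round without an abort, the public sees either a genuine sample of a publicly determined arm or an independent fake. By induction, given the public history, $\mu$ has the nominal product law and $b$ is an independent Bernoulli$(p^{|S|})$ variable. Given also $b=1$ and $\mu$, the $X_k$ are independent $N(\mu_k,1)$ samples.

Only the recommendation on $U$ needs a BIC check. Against arms outside $S$ it is BIC, because $U$ is independent of their means and of $\mu_j$. For $k\in S$, we have $m_k\le\sigma^{-2}+t_0$, so

$$\mathbb E[\mu_k\mid b=1,\mathrm{LOW},\mathcal H_t]\le\frac{3wm_k-y}{m_k+1}\le-4w .$$

Since $y$ is moderate, $\Pr[\mathrm{LOW}\mid b=1,\mathcal H_t]\ge\pi$ for a deterministic $\pi\ge e^{-\mathsf P}$. Take $p=T^{-10}\pi/12$. Then

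$$\mathbb E[(\mu_j-\mu_k)\mathbf 1_U\mid\mathcal H_t]\ge p^{|S|}\big((1-p)T^{-10}\pi w-6wp\big)\ge0 .$$

In each round, a coin causes an abort with probability at most $2T^{-10}$. The inequalities $|\bar\mu_i-\mu_i|\le w$ and $|\mu_i|\le2w$ fail with probability at most $4T^{-50}$. Fewer than $K$ fakes occur in $t_0$ rounds with probability at most $T^{-10}$. A union bound gives the claimed abort probability.

Finally, let $\eta=p^K/K$. Using only $b$ and new randomness, the planner draws flags that are i.i.d. Bernoulli$(\eta)$ and all vanish when $b=0$. This is possible because $1-(1-\eta)^K\le p^K$. The bank of arm $j$ starts with $X_j$. If $b=0$, we regard $X_j$ as a hypothetical sample, which is never read. ∎

### 3.2 The main stage

Each arm goes through a sequence of *trials*, and the trials of different arms run concurrently. A trial tries to sample its arm covertly. It ends by disclosing what happened.

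**Starting a trial.** Suppose arm $j$ is fresh. Freeze its nominal parameters $\bar\mu,m$ and its bank size $h$ for the duration of the trial. Abort if $|\bar\mu|>3w$ or $m>\beta h$, where $\beta=\sigma^{-2}+2t_0$. Put

$$\theta=\sqrt m\,(\mu_j-\bar\mu).$$

Write $\Pr_0$ and $\mathbb E_0$ for conditioning on the public history at the start of the trial. Under $\Pr_0$, the variable $\theta$ is standard normal.

The planner tosses a secret *seed coin*, equal to $1$ with probability $T^{-10}$. It sets $B_0=1$ if the seed coin is $1$, $F_j=1$, and $\mathbb E_0[\theta\mid\text{bank}]\in[3w,3w+1]$. Otherwise $B_0=0$.

This conditional expectation is a centered normal variable with variance $h/(m+h)\ge1/(1+\beta)$. Hence we can fix a moderate integer $Q$, the same for all trials, such that $p_0:=\Pr_0[B_0=1]\ge2^{-Q}$. For $q=1,\dots,Q$, the planner draws independent secret bits $B_q\sim\mathrm{Bernoulli}(p_q)$ with $p_q=2^{q-Q}$. Thus $B_Q=1$, and $p_q\le2p_{q-1}$ for all $q\ge1$.

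The remaining parameters are

$$L=100Qw^2,\qquad\lambda=\frac1{120w^3L},\qquad n=\lceil w^4m\rceil,\qquad\kappa=\frac1{Rm},\qquad D=\frac{4n}{\kappa\lambda}.$$

Here $R\ge4$ is a moderate number fixed in Lemma 3.5. Note that $D\le\mathsf Pm^2$.

**One round.** Let $x_t=\max_i\mathbb E[\mu_i\mid\mathcal H_t]$, and call a maximizer $a_t$ the *leader*. Let $\mathcal Z$ be the set of multiples of $\delta$ in $[0,w/4]$. Arm $j$ is *within reach* if $x_t\le\bar\mu+z/\sqrt m$ for some $z\in\mathcal Z$. In that case, let $z_t$ be the smallest such $z$ and put $\gamma_t=e^{-z_t^2/2}$. Then $\gamma_t\ge T^{-4}$.

The planner publicly draws a uniformly random arm $j$. There are two cases.

- **Open round.** If $j$ is the leader or is not within reach, recommend $a_t$ and announce whether the review is genuine. If it is fake, put the reward, unread, in the bank of $a_t$.
- **Covert round for $j$.** Otherwise, recommend $j$ with the secret probability $u_t$ defined below, and recommend $a_t$ with the remaining probability. Announce only whether the round produced a genuine review of $a_t$. A reward of $j$ is read if its review is genuine, and is banked unread if the review is fake. A reward of $a_t$ with a fake review is discarded.

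**Generations.** The covert rounds of a trial are split into consecutive *generations* $q=1,\dots,Q$. A generation is complete as soon as the sum of $\gamma_t^2$ over its rounds reaches $D$.

At that point, let $\hat\theta_q=\sqrt m(\bar r-\bar\mu)$, where $\bar r$ is the average of the first $n$ rewards of $j$ read in this generation. If fewer than $n$ were read, let $\hat\theta_q=-\infty$. Also set $\hat\theta_0=+\infty$. During generation $q$,

$$u_t=\kappa\gamma_t\,\mathbf 1\{B_{q-1}=1,\ \hat\theta_{q-1}\ge z_t+2\delta\}+\kappa\lambda\gamma_t^2\,B_q. \tag{3.1}$$

The first term exploits what the previous generation learned. It pays for the second term, which explores. Always $u_t\le2\kappa\gamma_t\le1/2$.

**Alarms.** For $0\le q<Q$ and $z\in\mathcal Z$, define

$$C_{q,z}=\{B_q=1,\ z+3\delta\le\theta\le5w\}.$$

Let $E_0=\{B_0=1,\ \theta<2w\}$. For $q\ge1$, let $E_q$ be the event that $B_q=1$, generation $q$ is completed, and $|\hat\theta_q-\theta|>\delta$. After each round the planner checks three conditions, all determined by the public history:

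- **(A)** $\Pr[C_{q,z}\mid\mathcal H_t]\ge\frac12\Pr_0[C_{q,z}]$ for all $q<Q$ and $z\in\mathcal Z$.
- **(B)** $\mathbb E[W\mid\mathcal H_t]\le L\,\mathbb E_0[W]$ for $W=(|\theta|+2w)B_q$ with $1\le q\le Q$, and for $W=(\theta-z)_+$ with $z\in\mathcal Z$.
- **(C)** $\mathbb E[(|\theta|+2w)\mathbf 1_{E_q}\mid\mathcal H_t]\le T^{-10}p_q$ for $q=0$ and for every completed generation $q<Q$.

**Ending a trial.** The trial ends when the first of three things happens:

- generation $Q$ is complete;
- arm $j$ has received $\lceil m/R\rceil$ confirmed ratings as leader during the trial;
- one of (A)–(C) fails, which we call an *alarm*.

The planner then announces the seed coin, the bits $B_1,\dots,B_Q$, which covert rounds were pulls of $j$, and which of those had genuine reviews. If the seed coin was $1$, it aborts. Otherwise it starts the next trial of $j$.

### 3.3 Proofs

Let $Z_i$ consist of $\mu_i$, the flag and bank of arm $i$, and the secret variables of its current trial.

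**Lemma 3.3.** *Until an abort, $Z_1,\dots,Z_K$ are independent given the public history, and each arm is fresh at the start of each of its trials.*

*Proof.* We use induction, starting from Lemma 3.2. An open round involves only the leader's variables. A covert round for $j$ with leader $a$ has four possible outcomes, with the following weights:

$$\begin{array}{ll}
a\text{ pulled, genuine rating }y: & (1-u_t)(1-\varepsilon)\,\phi(y-\mu_a),\\
a\text{ pulled, fake review}: & (1-u_t)\,\varepsilon\,\Phi,\\
j\text{ pulled, genuine rating }y: & u_t(1-\varepsilon)\,\phi(y-\mu_j),\\
j\text{ pulled, fake review}: & u_t\,\varepsilon\,\Phi .
\end{array}$$

Given the public history, $u_t$ is a function of $Z_j$. So each weight is a function of $Z_j$ times a function of $\mu_a$, and the posterior remains a product.

The announcement ending a trial involves only $Z_j$. If the seed coin was $0$, the announcement determines every $u_t$ of the trial. The only factors that still depend on $\mu_j$, the flag or the bank are then the likelihoods of the confirmed ratings. Hence the arm is fresh. ∎

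**Lemma 3.4.** *The main stage is BIC.*

*Proof.* Open rounds are BIC by the definition of the leader. Consider a covert round for $j$ in generation $q$, and write $z=z_t$ and $\gamma=\gamma_t$. All expectations below are conditional on $\mathcal H_t$. Conditions (A)–(C) hold, since the trial has not ended.

Let $I$ be the indicator in (3.1). Outside $E_{q-1}$, the event $I=1$ implies $\theta\ge z+\delta$, and the event $C_{q-1,z}$ implies $I=1$. Therefore, pointwise,

$$(\theta-z)I\ge\delta\,\mathbf 1_{C_{q-1,z}}-(|\theta|+2w)\mathbf 1_{E_{q-1}} .$$

For $q\ge2$, we have $\Pr_0[C_{q-1,z}]\ge p_{q-1}\,\delta\,\phi(z+4\delta)\ge p_{q-1}\delta\gamma/8$. The final bound also holds for $q=1$, because $\theta\in[2w,5w]$ with probability at least $1/2$ given $B_0=1$. By (A), (C) and $\gamma\ge T^{-4}$,

$$\mathbb E[(\theta-z)I]\ge p_{q-1}\delta^2\gamma/20 .$$

By (B), $\mathbb E[(\theta-z)B_q]\ge-3wLp_q\ge-6wLp_{q-1}$. Combining the two bounds,

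$$\mathbb E[u_t(\theta-z)]\ge\kappa\gamma^2p_{q-1}\big(\delta^2/20-6wL\lambda\big)=0 .$$

Since $x_t\le\bar\mu+z/\sqrt m$, this gives

$$\mathbb E[u_t(\mu_j-x_t)]\ge0. \tag{3.2}$$

By Lemma 3.3, $u_t$ is independent of $\mu_k$ for each $k\ne j$, and $\mathbb E[\mu_k]\le x_t$. So (3.2) shows that recommending $j$ is BIC. The same independence shows that recommending the leader is BIC against each $k\ne j$. Against $j$, we have

$$\mathbb E[(1-u_t)(\mu_{a_t}-\mu_j)]=(x_t-\mathbb E[\mu_j])+\mathbb E[u_t(\mu_j-x_t)]\ge0.\qquad∎$$

The next lemma shows that the whole amplification usually goes undetected.

**Lemma 3.5.** *For a suitable moderate $R$, each trial is ended by an alarm alone with $\Pr_0$-probability at most $1/25$.*

*Proof.* There are at most $4Qw^2=L/25$ inequalities in (A)–(C). We show that each one ends the trial with probability at most $1/L$. For (B), this is Doob's inequality.

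*Condition (C).* Let $q\ge1$, and condition on $\mu$ and $B_q=1$. The conditional probabilities of reading a reward in a completed generation sum to at least $\kappa\lambda D/2=2n$. By (2.2) and the Gaussian tail bound, $E_q$ has probability at most

$$e^{-n/4}+2e^{-n\delta^2/(2m)}\le3T^{-50}.$$

For $q=0$, given the bank and $B_0=1$, the variable $\theta$ is Gaussian with mean in $[3w,3w+1]$ and variance at most $1$. In both cases $\mathbb E_0[(|\theta|+2w)\mathbf 1_{E_q}]\le T^{-40}p_q$, and Doob's inequality applies.

*Condition (A).* We apply Lemma 2.1 to $C=C_{q,z}$. Treat the confirmation of a leader's rating and the value of that rating as two successive observations. Stop when the trial ends, except that we stop just before seeing the value of the $\lceil m/R\rceil$-th such rating of arm $j$. That rating ends the trial anyway.

By Lemma 3.3, only two kinds of observation have nonzero divergence. For both we use the joint convexity of KL. Unprimed variables are drawn from the current posterior, and primed variables from the current posterior given $C$. In particular $|\theta'|\le5w$.

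The first kind is a confirmed rating of $j$ as leader. Its divergence is at most the average of

$$(\mu_j-\mu_j')^2/2\le(\theta^2+25w^2)/m .$$

We observe at most $m/R$ of these, so they contribute at most $26w^2/R$ in expectation.

The second kind is the outcome of a covert round for $j$. It is a confirmation with probability $(1-u_t)(1-\varepsilon)$. Otherwise it is an unconfirmed review. The unconfirmed reviews that name $j$ have density

$$\frac{\varepsilon}{K\pi(1+y^2)}+u_t(1-\varepsilon)\phi(y-\mu_j),$$

and the others have a density that does not depend on $Z_j$. Put $\rho_t=2\kappa\gamma_t$, so that $u_t,u_t'\le\rho_t\le1/2$. Bounding KL by the $\chi^2$-divergence gives

$$2\rho_t^2+\frac{K\pi\rho_t^2}{\varepsilon}\int(1+y^2)\big(\phi(y-\mu_j)^2+\phi(y-\mu_j')^2\big)\,dy=O\Big(\frac{K\rho_t^2}{\varepsilon}\,(w^2+\theta^2)\Big).$$

Here we used $|\bar\mu|\le3w$ and $m\ge1$. On every path,

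$$\sum_t\rho_t^2\le4\kappa^2Q(D+1)\le\frac{64Qw^4}{\lambda R}.$$

The total expected divergence is therefore $O\big(KQw^6/(\varepsilon\lambda R)\big)$. None of $Q$, $L$, $\lambda$ depends on $R$. So a moderate $R$ makes this total at most $1/(6L)$. ∎

**Lemma 3.6.** *With probability at least $1-T^{-5}$, the algorithm does not abort, $|\theta|\le w$ in every trial, and the number of trials is moderate.*

*Proof.* At most $K(T+1)$ trials are started. In each, the seed coin is $1$ with probability $T^{-10}$, and $|\theta|>w$ with probability at most $2T^{-50}$. If $|\theta|\le w$ and $|\mu_j|\le2w$, then $|\bar\mu|\le3w$.

Next we check that $m\le\beta h$. Call a round of the main stage an *opportunity* for $j$ if $j$ is the leader or is pulled covertly. Each opportunity adds to the bank with conditional probability at least $\varepsilon/K$. So, except with probability $Te^{-w^2}$, any $t_0$ consecutive opportunities add to it. There are then at most $ht_0$ opportunities before a trial that starts with bank size $h$. Hence $m\le\sigma^{-2}+t_0+ht_0\le\beta h$.

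Finally, we count trials. Suppose a trial ends. If it ended because of the leader's ratings, the precision has grown by a factor of at least $1+1/R$. If it completed generation $Q$, then $B_Q=1$ and (2.2) show that at least $n\ge m$ ratings are confirmed, except with probability $e^{-n/4}$. By Lemma 3.5, each trial therefore ends without such growth with conditional probability at most $1/2$. The precision stays in $[1,2T]$, so it can grow in this way only $O(R\log T)$ times. By a Chernoff bound, each arm has $O(R\log T)$ trials except with probability $T^{-10}$. A union bound completes the proof. ∎

**Proof of Theorem 3.1.** The algorithm is BIC by Lemmas 3.2 and 3.4. The initial stage and the rounds after an abort contribute at most

$$\mathbb E\big[(t_0+T\,\mathbf 1\{\text{abort}\})(\max_i\mu_i-\min_i\mu_i)\big]\le\mathsf P$$

to regret, by Lemma 3.6 and Cauchy–Schwarz.

Consider a round $t$ of the main stage. From now on, $\bar\mu_j$ and $m_j$ denote the frozen values in the current trial of arm $j$, and $\gamma_{j,t}$ denotes its value of $\gamma_t$. BIC implies $\mathbb E[\mu_{A_t}\mid\mathcal H_t]\ge x_t$. So the conditional regret in this round is at most $\sum_jg_{j,t}$, where

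$$g_{j,t}=\mathbb E[(\mu_j-x_t)_+\mid\mathcal H_t].$$

Since $x_t\ge\mathbb E[\mu_j\mid\mathcal H_t]$, condition (B) with $q=Q$ gives

$$g_{j,t}\le\mathbb E\big[|\mu_j-\bar\mu_j|\,\big|\,\mathcal H_t\big]\le\mathsf P/\sqrt{m_j}. \tag{3.3}$$

If $j$ is within reach, then

$$g_{j,t}\le\mathsf P\,\gamma_{j,t}/\sqrt{m_j}. \tag{3.4}$$

For $z_t=0$ this is (3.3). For $z_t>0$ it follows from (B) at the grid point $z_t-\delta$, using $\mathbb E_0(\theta-z)_+\le\phi(z)$. We split the pairs $(j,t)$ into three groups.

*Group 1: $j$ is not within reach.* The largest grid point is at least $w/5$. So (B) gives $g_{j,t}\le LT^{-2}$, and the total is at most $\mathsf P$.

*Group 2: $j$ is within reach and $m_j\ge m_{a_t}$.* This includes $j=a_t$ when the leader is within reach. By (3.3), $g_{j,t}\le\mathsf P/\sqrt{m_{a_t}}$. In each round, the leader receives a confirmed rating with conditional probability at least $1/4$. If it has received $N$ of them as leader so far, the rule for ending trials ensures $m_{a_t}\ge(N+1)/2$. Hence

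$$\mathbb E\sum_tm_{a_t}^{-1/2}\le4K\sum_{N<T}\sqrt{2/(N+1)}=O(K\sqrt T),$$

and this group contributes at most $\mathsf P\sqrt T$.

*Group 3: $j$ is within reach and $m_j<m_{a_t}$.* Round $t$ is then covert for $j$ with conditional probability $1/K$. At the cost of a factor $K$, we may sum only over covert rounds for $j$. By (3.4) and Cauchy–Schwarz, those in a single trial contribute at most

$$\frac{\mathsf P}{\sqrt{m_j}}\sum_t\gamma_{j,t}\le\frac{\mathsf P}{\sqrt{m_j}}\sqrt{T\,Q(D+1)}\le\mathsf P\sqrt{T\,m_j}. \tag{3.5}$$

It remains to show that a large $m_j$ requires a near tie. By (3.3) and the definition of reach, both $\bar\mu_j$ and $\bar\mu_{a_t}$ are within $\mathsf P/\sqrt{m_j}$ of $x_t$. On the event of Lemma 3.6, it follows that

$$\Delta:=\min_{i\ne k}|\mu_i-\mu_k|\le\mathsf P/\sqrt{m_j}.$$

Thus any trial that contributes to this group has $\sqrt{m_j}\le\mathsf P\min\{1/\Delta,T\}$. On the same event the number of trials is moderate. Outside it, the group contributes at most $\mathsf PT$. Since $\Pr[\Delta\le d]\le K^2d/\sigma$, inequality (3.5) bounds the expected contribution by

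$$\mathsf P\sqrt T\;\mathbb E\min\{1/\Delta,T\}+\mathsf PT\cdot T^{-5}\le\mathsf P\sqrt T.\qquad∎$$

## 4 Lower Bounds

**Theorem 4.1.** *Let $K=2$.*

*(a) For all $T\ge3$ and $\varepsilon\in[1/T,1/2]$, there is an instance with $\sigma=\Omega(1/\log T)$ and $\mathrm{OPT}(T,\varepsilon)=\Omega(\sqrt{T/\varepsilon})$.*

*(b) Fix any instance and any $a>0$. As $T\to\infty$, we have $\mathrm{OPT}(T,\varepsilon)\ge T^{-o(1)}\sqrt{T/\varepsilon}$, uniformly over $\varepsilon\in[1/T,T^{-a}]$.*

By part (b) and Theorem 3.1, every two-armed instance has regret exponent tending to $1/2$ when $\varepsilon=T^{-a}$ and $a\downarrow0$.

### 4.1 How often can a trailing arm be pulled?

Fix a BIC algorithm, arms $i\ne j$, and an event $E$ determined by the first $s$ reviews. Put

$$G=\mathbb E[(\mu_j-\mu_i)_+\mathbf 1_E].$$

**Lemma 4.2.** *Let $\tau\in[s,T]$ be a stopping time of the reviews, and let $N$ count the pulls of $j$ in rounds $s+1,\dots,\tau$. If $\mathbb E[N\mid\mu,E]\le B$, then*

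$$\Pr[E,\ N\ge1,\ \mu_i-\mu_j\ge\tfrac12]\le2BG .$$

*Proof.* For $t>s$, the event $E\cap\{t\le\tau\}$ is known to agent $t$. Summing (2.1) over these rounds gives $\mathbb E[(\mu_j-\mu_i)N\mathbf 1_E]\ge0$. The positive part contributes at most $BG$. The negative part is at least half the probability in question. ∎

**Lemma 4.3.** *Let $K=2$ and $\varepsilon\ge1/T$. Let $E'\subseteq E\cap\{\mu_i-\mu_j\ge\frac12\}$ be determined by $\mu$ and the first $s$ rounds. Then*

$$\Pr[E',\ j\text{ is pulled after round }s]\le\tfrac1{10}\Pr[E']+14\sqrt{\varepsilon T}\,G .$$

*Proof.* Let $N_t$ count the pulls of $j$ in rounds $s+1,\dots,t$. Let $V_t$ be the number of reviews in these rounds that name $j$, minus $\varepsilon(t-s)/2$. Given $\mu$ and the first $s$ rounds, $V_t-(1-\varepsilon)N_t$ is a martingale. Its increments have conditional variance at most $\varepsilon/2$.

Let $\tau$ be the first time that $V_t\ge v:=\sqrt{5\varepsilon T}$, or $T$ if there is none. By optional stopping, the conditional mean of $N_\tau$ is at most $2(v+1)\le7\sqrt{\varepsilon T}$. So Lemma 4.2 bounds the probability of $E'\cap\{N_\tau\ge1\}$.

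If $j$ is pulled after round $s$ but $N_\tau=0$, then the martingale has reached $v$. By Kolmogorov's inequality, this has conditional probability at most $\varepsilon T/(2v^2)=1/10$. ∎

Take $s=0$ and a prior gap of constant size. The argument of [17] shows that $\Omega(1/G)$ rounds are needed to sample arm $j$. Lemma 4.3 shows that public reviews raise this to $\Omega(1/(\varepsilon G^2))$ when $G$ is small.

### 4.2 Proof of Theorem 4.1

**Part (a).** Let $\mu_1\sim N(1,\zeta^{-4})$ and $\mu_2\sim N(0,\zeta^{-2})$, with $\zeta$ large. A standard normal $Z$ satisfies $\mathbb E(Z-x)_+=\Theta(\phi(x)/x^2)$ for $x\ge1$. Hence both

$$G=\mathbb E(\mu_2-\mu_1)_+\qquad\text{and}\qquad G'=\mathbb E(\mu_2-1-2\zeta^{-2})_+$$

are $\Theta(\zeta^{-3}e^{-\zeta^2/2})$. Choose $\zeta$ so that $G=c_0/\sqrt{\varepsilon T}$, for a small absolute constant $c_0$. Then $\zeta^2=O(\log T)$.

The event $E'=\{\mu_2+\frac12\le\mu_1\le1+2\zeta^{-2}\}$ has probability at least $0.9$. Apply Lemma 4.3 with $s=0$ and $j=2$. With probability at least $0.7$, arm 2 is never pulled and $\mu_1\le1+2\zeta^{-2}$. This event is independent of $\mu_2$, so regret is at least $0.7\,TG'=\Omega(\sqrt{T/\varepsilon})$.

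**Part (b).** We show that the early reviews create a similar situation with non-negligible probability. Relabel the arms so that $\Pr[A_1=1]\ge1/2$. BIC then gives $\nu_1\ge\nu_2$.

Put $A=2\sigma^{-2}+2$, fix an integer $m>\max\{2A,A/a\}$, and let $s=m+m^2$. Define $y>0$ by

$$e^{-my^2/2}=T^{-A/m}(\varepsilon T)^{-1/2}.$$

Then $y\to\infty$ and $y^2\le(2/m)\log T$. Below, $c_m$ and $C_m$ are positive constants that depend on $m$ and the prior.

Let $E$ be the following event. The first $m$ reviews name arm 1. Their first $m-1$ ratings lie in $[2,3]$, and the last lies in $[-v-1,-v]$, where $v=3m+\sigma^{-2}$. The next $m^2$ reviews name arm 2, with ratings in $[y,y+1]$. If these reviews are taken at face value, then in each round $2,\dots,s$ the named arm has the larger posterior mean, by a margin of at least $c_m$.

*Step 1: $E$ is not too rare.* An agent could always choose the arm that is best at face value, so BIC implies that doing so gains nothing in expectation. When all earlier reviews are genuine, the face-value posterior is the planner's posterior. Histories containing a fake contribute at most $\varepsilon s\,\mathbb E|\mu_1-\mu_2|$ to this comparison. Hence, with probability at least $1-C_m\varepsilon$, the planner never overrides a margin of $c_m$ in the first $s$ rounds while all reviews so far are genuine.

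The first $m$ rewards of arm 1 and the first $m^2$ rewards of arm 2 fall in the required intervals with probability at least $c_me^{-(y+1)^2/(2\sigma^2)}$. This is much larger than $\varepsilon$. Let $E'$ be the event that $E$ holds, the first $s$ reviews are genuine, and $\mu_1+\frac12\le\mu_2\le y+2$. Given the first two conditions, the third has probability at least $1/2$. So for large $T$,

$$\Pr[E']\ge T^{-2/(\sigma^2m)} .$$

*Step 2: on $E$, arm 1 is rarely better.* Fix $\mu_1\ge\mu_2$ and the set of fakes among the first $s$ rounds. Suppose there are $k$ fakes, leaving $m_1$ genuine reviews in the first block and $m_2$ in the second. The conditional probability of $E$ is at most

$$\exp\Big(-\frac{m_1(\mu_1-3)_+^2+m_2(y-\mu_2)_+^2}{2}\Big)\le\exp\Big(-\frac{(m-1-k)(y-3)^2}{2}\Big).$$

We used $(\mu_1-3)_++(y-\mu_2)_+\ge y-3$ and $m_1m_2/(m_1+m_2)\ge m-1-k$. The latter holds because the left side is 1-Lipschitz in each argument, reading it as $0$ when $m_1=m_2=0$.

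Each such set of fakes has probability at most $\varepsilon^k$, and $\varepsilon e^{y^2/2}\le1$. Summing over the sets gives

$$G=\mathbb E[(\mu_1-\mu_2)_+\mathbf 1_E]\le C_me^{-(m-1)(y-3)^2/2}\le T^{1/m+o(1)}e^{-my^2/2}.$$

By the choice of $y$, we have $14\sqrt{\varepsilon T}\,G\le\Pr[E']/10$ for large $T$.

*Step 3: regret.* Apply Lemma 4.3 with $j=1$. With probability at least $0.8\Pr[E']$, all of the following hold: $E$ occurs with genuine reviews, $\mu_2\le y+2$, and arm 1 is not pulled after round $s$.

Given this event, the planner's history and $\mu_2$, the variable $\mu_1$ is Gaussian with precision $m+\sigma_1^{-2}$ and mean at least $-C_m$. So it exceeds $y+3$ with probability at least $e^{-my^2/2}T^{-1/(\sigma^2m)-o(1)}$. Regret is therefore at least $T^{-O(1/m)}\sqrt{T/\varepsilon}$, where the implied constant depends only on $\sigma$. Since $m$ can be arbitrarily large, the claim follows. ∎

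### 4.3 Deniability is necessary

**Proposition 4.4.** *Modify the model so that each round is independently reviewed truthfully with probability $\alpha\in(0,1]$, and is otherwise visibly unreviewed. For every prior as in Section 2, there is $c>0$, depending on the prior and $\alpha$, such that every BIC algorithm has regret at least $cT$.*

This covers recognizable fakes, with $\alpha=1-\varepsilon$, and full transparency, with $\alpha=1$.

*Proof.* Choose $i$ with $\Pr[A_1=i]\ge1/K$, and let $j\ne i$. Let $E$ be the event that round 1 is reviewed, names $i$, and has a rating in $[y,y+1]$. As $y\to\infty$,

$$\mathbb E[(\mu_j-\mu_i)_+\mid E]\to0\qquad\text{and}\qquad\Pr[\mu_i-\mu_j\ge\tfrac12\mid E]\to1 .$$

Lemma 4.2 applies with $s=1$ and $B=1/\alpha$, where $\tau$ is the time of the first review naming $j$, capped at $T$. So for a large constant $y$, arm $j$ is never pulled with probability at least $\Pr[E]/2$.

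Hence, for some constant $M$, there is a constant probability that $j$ is never pulled and all other means are at most $M$. This event is independent of $\mu_j$, which exceeds $M+1$ with positive probability. ∎

## 5 Extension to Other Public Records

Suppose that round $t$ produces a public signal drawn from a known channel $\mathsf W(\cdot\mid A_t,r_t)$, with values in a standard Borel space. Call the channel *$\varepsilon$-deniable* if

$$\mathsf W(\cdot\mid i,r)\ge\varepsilon\,\mathsf W(\cdot\mid i',r')\qquad\text{for all }(i,r),\ (i',r').$$

This is local differential privacy with parameter $\log(1/\varepsilon)$, which may be arbitrarily large. One example is a review on a finite star scale that is occasionally replaced by a uniformly random review.

**Corollary 5.1.** *For rewards and priors as in Section 2, the bound of Theorem 3.1 holds for every $\varepsilon$-deniable channel with $\varepsilon\in(0,1/2]$.*

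*Proof.* Let $\overline{\mathsf W}$ be the output law of $\mathsf W$ on an input drawn from $\Phi$. Then $\mathsf W(\cdot\mid i,r)\ge\varepsilon\overline{\mathsf W}$, so

$$\mathsf W'=\frac{\mathsf W-\varepsilon\overline{\mathsf W}}{1-\varepsilon}$$

is a channel. It also maps $\Phi$ to $\overline{\mathsf W}$. Thus $\mathsf W$ amounts to generating a review as in Section 2 and passing it through $\mathsf W'$.

After each round, the planner samples the intermediate review and its genuineness from their conditional law given the arm, the reward and the signal. It runs the algorithm of Section 3 on these reviews. The signals are garblings of the reviews by independent noise, so (2.1) implies BIC given the signals. ∎

## References

[1] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[2] G. Bahar, R. Smorodinsky, and M. Tennenholtz. Economic recommendation systems. *ACM EC*, 2016. arXiv:1507.07191.

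[3] G. Bahar, R. Smorodinsky, and M. Tennenholtz. Social learning and the innkeeper's challenge. *ACM EC*, 2019.

[4] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

[5] B. Bash, D. Goeckel, and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications*, 2013.

[6] D. Chakarov, L. Cohen, and N. Srebro. On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300, 2026.

[7] M.-C. Chang and M. Bloch. Covert best arm identification of stochastic bandits. *IEEE ISIT*, 2022.

[8] Y.-K. Che and J. Hörner. Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics*, 2018.

[9] O. Gossner. Simple bounds on the value of a reputation. *Econometrica*, 2011.

[10] N. Immorlica, J. Mao, A. Slivkins, and Z. S. Wu. Incentivizing exploration with selective data disclosure. *ACM EC*, 2020. arXiv:1811.06026.

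[11] I. Kremer, Y. Mansour, and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.

[12] A. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research*, 2020.

[15] B. Schiffer and M. Sellke. Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685, 2025.

[16] M. Sellke. Incentivizing exploration with linear contexts and combinatorial actions. *ICML*, 2023. arXiv:2306.01990.

[17] M. Sellke and A. Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *Operations Research*, 2023. arXiv:2002.00558.

[18] A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 2019.

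[19] L. Wang, G. Wornell, and L. Zheng. Fundamental limits of communication with low probability of detection. *IEEE Transactions on Information Theory*, 2016.
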